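# Optimal estimation of linear non-Gaussian models on arbitrary sparse graphs with random edge signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing optimal sample bounds for linear non-Gaussian acyclic models (LiNGAMs) assume bounded covariance eigenvalues, which excludes large hubs and long paths of strong edges. This study determines the sample complexity under conditions on the individual equations alone. The indegree is at most $d$, the errors are sub-Gaussian and uniformly non-Gaussian, and the standardized edge weights have magnitudes in a fixed interval around one, such as $[0.5,1.5]$. For every such graph on $p$ nodes and every choice of magnitudes, if the edge signs are independent and uniform, a scale-invariant algorithm recovers the graph with high probability from $O((d+\log p)\log p)$ samples. The outdegree and the condition number are unrestricted, and faithfulness is not assumed. The rate is optimal over this class for $2\le d\le p/2$, so at fixed indegree it is $\log^2p$ rather than $\log p$. In contrast, worst-case signs require order $p\log p$ samples, and Gaussian errors with random weights and unknown variances require at least order $p^2$.

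## 1 Introduction

A linear structural equation model (SEM) describes causal relationships through a directed acyclic graph (DAG). The graph is identifiable from observational data when the errors are Gaussian with equal variances (Peters and Bühlmann, 2014), or when they are non-Gaussian (Shimizu et al., 2006). The second case, the LiNGAM, needs neither faithfulness nor information about the error scales.

Several LiNGAM algorithms are consistent in high dimensions (Wang and Drton, 2020; Zhao et al., 2022). Oh et al. (2025) obtain the rate $d\log(p/d)$, where $p$ is the number of nodes and $d$ bounds the indegree. The appeal of this rate is that it involves only the indegree, which can be small even in networks with large hubs.

However, their bound also depends on a minimal dependence signal and on the covariance eigenvalues. Bounded eigenvalues and strong edges together force a bounded outdegree (Section 2.3), so the guarantee is uninformative for the hub graphs that motivate it. It is then natural to ask how many samples are needed when only the individual equations are restricted.

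This study answers the question for random edge signs, as used in the simulations of Shimizu et al. (2011) and Oh et al. (2025). The errors are sub-Gaussian and bounded away from the Gaussian law, and the standardized weights have magnitudes in a fixed interval $[a,b]$ with $0<a<1<b$. An adversary chooses the graph, the magnitudes, the error laws and the units of measurement. Only the signs are left to chance. For $2\le d\le p/2$, we prove that the optimal sample size is

$$n=\Theta\big((d+\log p)\log p\big).$$

The estimator runs in time $p^{O(d)}n^2$. Its first step finds a causal ordering from $O(d\log(ep/d))$ samples for every sign pattern. For the graph itself, both the random signs and the non-Gaussianity matter. At any fixed $d\ge2$, the results are as follows.

| Errors | Edge signs | Samples for exact recovery |
|---|---|---|
| Non-Gaussian | Random | $\Theta(\log^2p)$ |
| Non-Gaussian | Worst case | $\Theta(p\log p)$ |
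| Gaussian with unknown variances, $[a,b]=[0.5,1.5]$ | Random | $\Omega(p^2)$, even for the skeleton |

Section 2 gives the setting and discusses earlier work. Section 3 presents the three properties on which the analysis rests. Section 4 gives the algorithm and the matching bounds, and Section 5 lists open questions. All proofs are in the Supplementary.

## 2 Preliminaries

### 2.1 Problem Settings

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$, $p\ge2$, with indegree at most $d$, where $1\le d\le p$. Write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{Nd}(j)$ for its non-descendants other than $j$. A set is *ancestral* if it contains the parents of all its members. An *ordering* of $G$ lists every node after its parents.

The $n\times p$ matrix $\mathbf x$ holds $n$ independent observations, and $\mathbf x_C$ denotes its columns in $C$. Least squares regression of $\mathbf x_j$ on $\mathbf x_C$ has coefficient vector $\hat\beta^{\,j,C}$, extended by zeros, and residual $\hat e_{j,C}$. The Euclidean and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A variable $\zeta$ is *$K$-sub-Gaussian* if $\mathbb Ee^{t\zeta}\le e^{K^2t^2/2}$ for all real $t$.

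For a nonzero square-integrable variable $Y$, let $\bar Y=Y/\sqrt{\mathbb EY^2}$. With $\phi$ denoting characteristic functions and $\gamma$ the standard Gaussian measure, define

$$\mathcal N(Y)^2=\int|\phi_{\bar Y}(t)-e^{-t^2/2}|^2\,\gamma(dt),$$

$$\mathcal H(Y,Z)^2=\iint|\phi_{\bar Y,\bar Z}(s,t)-\phi_{\bar Y}(s)\phi_{\bar Z}(t)|^2\,\gamma(ds)\gamma(dt).$$

The first is the non-Gaussianity measure of Epps and Pulley (1983). The second is the Hilbert–Schmidt independence criterion with Gaussian kernels (Gretton et al., 2007), and it vanishes exactly under independence. Applying the same definitions to empirical distributions gives $\widehat{\mathcal N}$ and $\widehat{\mathcal H}$. Since $|e^{ix}-e^{iy}|\le|x-y|$,

$$|\mathcal N(Y)-\mathcal N(Y')|\le\|\bar Y-\bar Y'\|_{L^2},\qquad|\mathcal H(Y,Z)-\mathcal H(Y',Z)|\le2\|\bar Y-\bar Y'\|_{L^2}.\tag{1}$$

### 2.2 Sparse Sub-Gaussian LiNGAMs with Random Signs

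The model is

$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\sigma_j\xi_j,\qquad j\in V,$$

where the $\xi_j$ are independent with mean zero and variance one. The scales $\sigma_j>0$ are unknown and arbitrary. The *standardized weights* $\theta_{k,j}=\beta_{k,j}\sigma_k/\sigma_j$ do not depend on the units of measurement. Let $B=(\theta_{k,j})$, with zeros at non-edges. Its $k$-th row $\theta_k$ holds the weights leaving node $k$. Fix constants $K\ge1$, $\nu>0$ and $0<a<1<b$.

**Assumption 1** (Error Assumption). *Every $\xi_j$ is $K$-sub-Gaussian and satisfies $\mathcal N(\xi_j)\ge\nu$.*

Any finite collection of standardized laws that are sub-Gaussian but not Gaussian satisfies this for some $K$ and $\nu$.

**Assumption 2** (Weight Assumption). *Every edge satisfies $a\le|\theta_{k,j}|\le b$.*

**Assumption 3** (Independent Weight Assumption). *The graph, the scales and the error laws are fixed. The weights are independent random variables, drawn once and independently of the errors.*

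Under Assumption 3, put

$$\mu=\|\mathbb EB\|_2^2,\qquad L=d+\mu+\log p.$$

Independent uniform signs with fixed magnitudes give $\mu=0$. So do independent weights that are uniform on $\mathcal I=[-b,-a]\cup[a,b]$. Deterministic weights are also allowed, and they give $\mu\le b^2dp$.

### 2.3 Relevant Results for Linear SEMs

Oh et al. (2025) assume that the covariance matrix $\Sigma$ has eigenvalues in $[1/\lambda,\lambda]$, and that the relevant nonzero distance covariance statistics are at least $\tau_1$. Their sufficient sample size is of order $\lambda^{36}\tau_1^{-4}d\log(p/d)$. Now $(\Sigma^{-1})_{kk}=\sigma_k^{-2}(1+\|\theta_k\|^2)$ and $\sigma_k^2\le\Sigma_{kk}$. Hence Assumption 2 forces $\lambda^2\ge1+a^2d_{out}$, where $d_{out}$ is the maximum outdegree. For a hub with order $p$ children, $\lambda^{36}$ is at least of order $p^{18}$. For a path whose weights have magnitude $b$, $\lambda$ is exponential in $p$. The extension to cyclic models by Oh et al. (2026) also assumes eigenvalue and separation conditions.

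Wang and Drton (2020) allow hubs, but they need a quantitative form of parental faithfulness and bounds on the moments of the observed variables. The bound of Zhao et al. (2022) depends on the degree of the moralized graph and needs incoherence.

The closest result without eigenvalue conditions is that of Daskalakis et al. (2025), for Gaussian errors with equal variances. For weights bounded away from zero and infinity, their upper and lower bounds are of order $d_{out}\,d\log(p/d)$ and $d_{out}\log p$. These are worst-case bounds and do not involve the signs. Theorem 9(ii) below is a non-Gaussian counterpart of their lower bound. Our main result is that random signs remove the dependence on the outdegree, on every graph.

Random weights were studied by Uhler et al. (2013), who showed that they often violate strong faithfulness. Random coefficient signs were used by Candès and Plan (2009) for regression on an incoherent design. Here no incoherence is assumed, and the signs determine the design itself.

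## 3 New Properties of LiNGAMs

Dividing each $X_j$ by $\sigma_j$, we take all $\sigma_j=1$ in this section. Then $\xi=(I-B^\top)X$, and

$$v^\top X=u^\top\xi\iff v=(I-B)u,\qquad\text{in which case }\ \mathrm{Var}(v^\top X)=\|u\|^2.\tag{2}$$

The first property separates sinks from other nodes by a margin that is the same for all graphs. It replaces a minimal signal assumption.

**Proposition 4.** *Under Assumptions 1 and 2, there is $\tau>0$, depending only on $(a,b,K,\nu)$, such that the following holds for every ancestral set $S$ and every $j\in S$.*

*(i) If $j$ has no child in $S$, then $\xi_j$ is independent of $X_{S\setminus\{j\}}$.*

*(ii) If $j$ has a child in $S$, then for every nonzero linear form $Y$ in $X_S$ with $\mathcal N(Y)\ge\nu/4$, some linear form $Z$ in at most $2d$ of the variables $X_{S\setminus\{j\}}$ has $\mathcal H(Y,Z)\ge\tau$.*

Finding sinks by residual independence is an established idea (see Zhao et al., 2022). The uniform margin comes from testing against sparse linear forms rather than single variables, and from discarding residuals that are nearly Gaussian.

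To see why the signs matter, consider a *fan* of length $m$. It consists of a hub $X_k$ and a path of its children,

$$Y_i=\gamma_iY_{i-1}+\alpha_iX_k+\xi_i,\qquad i=1,\dots,m,\quad Y_0=0.\tag{3}$$

Its indegree is at most two. If all weights equal one, then $Y_m/m$ predicts $X_k$ with mean squared error $1/m$. For a child of $Y_m$, an extra edge from $X_k$ can therefore be imitated by a small change in the weight on $Y_m$. With random signs, the contributions of $X_k$ to $Y_m$ mostly cancel. The second property says that such cancellation occurs in every DAG.

**Proposition 5.** *Under Assumptions 2 and 3, there is $D_1=D_1(b)$ such that for each $J\subset V$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\|v\|^2\le D_1(|J|+\mu+x)\,\mathrm{Var}(v^\top X)\quad\text{for all }v\text{ supported on }J.$$

For disjoint sets $P$ and $T$, define the cost of adding the false parents $T$ to the parent set $P$ by

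$$\rho_P(T)=\inf\{\mathrm{Var}(v^\top X):\ \mathrm{supp}(v)\subset P\cup T,\ |v_k|\ge a/4\text{ for all }k\in T\}.$$

When $\mu=0$, Proposition 5 and a plain union bound over $T$ lead to the sample size $d\log^2p$. The sharp rate needs the third property, which says that few sets have a small cost.

**Theorem 6.** *Under Assumptions 2 and 3, there is $D_2=D_2(a,b)$ such that, with $\Lambda=D_2L\log p$, every fixed $P\subset V$ with $|P|\le d$ satisfies*

$$\mathbb E\sum_{T\subset V\setminus P,\ |T|\le d}\exp\{-\Lambda\rho_P(T)\}\le4e.$$

The proof treats the sets $T$ as messages in an auxiliary Gaussian channel. A list decoder, running backwards along an ordering, outputs at most $e$ messages on average. A change of measure, as in converse theorems for channel coding, then limits the number of low-cost messages.

## 4 Algorithm

For a set $S$ of remaining nodes, $j\in S$ and $C\subset S\setminus\{j\}$, define the score

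$$\widehat{\mathcal S}(j,C)=\max\{\widehat{\mathcal H}(\hat e_{j,C},\mathbf xw):\ w\ne0,\ \mathrm{supp}(w)\subset S\setminus\{j\},\ |\mathrm{supp}(w)|\le2d\}.$$

> **Algorithm 1**
>
> **Input:** the sample $\mathbf x$, an indegree bound $d$, and the constants $a$ and $\nu$.
>
> **Step 1) Ordering estimation.** Set $S=V$. While $|S|\ge2$, minimize $\widehat{\mathcal S}(j,C)$ over the pairs with $|C|\le d$ and $\widehat{\mathcal N}(\hat e_{j,C})\ge\nu/2$. Put the selected $j$ in position $|S|$ and delete it from $S$. Put the last remaining node in position one.
>
> **Step 2) Scale estimation.** Let $\mathcal C_j$ be the family of sets of at most $d$ nodes placed before $j$. Set $\hat\sigma_j=\min_{C\in\mathcal C_j}\|\hat e_{j,C}\|/\sqrt n$.
>
> **Step 3) Parent estimation.** Call $C\in\mathcal C_j$ *admissible* if $|\hat\beta^{\,j,C}_k|\,\hat\sigma_k/\hat\sigma_j\ge a/2$ for all $k\in C$. Let $\widehat{\mathrm{Pa}}(j)$ minimize $\|\hat e_{j,C}\|$ over admissible sets.
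>
> **Return:** the graph $\widehat G$ with these parent sets, or the empty graph if a step is undefined.

Rescaling the columns of $\mathbf x$ does not change the output. Thus the algorithm cannot exploit the variance patterns of simulated data described by Reisach et al. (2021). Step 3 is best subset selection (see Wainwright, 2009) with a constraint on the coefficients. Gao et al. (2023) also use a minimum coefficient size within a subset search.

### 4.1 Theoretical Guarantees

#### 4.1.1 Consistency

The ordering needs no randomness in the weights.

**Theorem 7.** *Under Assumptions 1 and 2, there is $D_3=D_3(a,b,K,\nu)$ such that, for any fixed weights and any $\delta\in(0,1)$, Step 1 returns an ordering of $G$ with probability at least $1-\delta$ whenever*

$$n\ge D_3\{d\log(ep/d)+\log(1/\delta)\}.$$

The main upper bound concerns the whole graph.

**Theorem 8.** *Suppose that Assumptions 1–3 hold, and let $r\ge1$. There is $D_4=D_4(a,b,K,\nu,r)$ such that*

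$$n\ge D_4(d+\mu+\log p)\log p\quad\Longrightarrow\quad\Pr(\widehat G=G)\ge1-p^{-r},$$

*where the probability is over the weights and the sample.*

Take uniform signs and $r=2$. By Markov's inequality, for every graph and all magnitudes, all but a fraction $1/p$ of the sign patterns give a model that is recovered with probability at least $1-1/p$.

Moreover, only the hubs need random signs. If the weights leaving every node with more than $m$ children have mean zero, then $\mathbb EB$ has at most $m$ nonzero entries per row and $d$ per column, so $\mu\le b^2dm$. For fixed $d$, the rate $\log^2p$ therefore persists when all nodes with at most $\log p$ children have arbitrary fixed outgoing signs.

#### 4.1.2 Sample Optimality

Let $F$ be the law of $(R+Z)/\sqrt2$, where $R$ is a uniform sign and $Z$ is an independent standard Gaussian. It has a smooth density, is 1-sub-Gaussian, and has $\nu_0:=\mathcal N(F)>0$.

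**Theorem 9.** *There are $c>0$ and $p_0$, depending only on $(a,b)$, such that the following holds for $p\ge p_0$, unit scales, errors with law $F$, and any estimator $\widehat G$.*

*(i) If $2\le d\le p/2$ and $n\le c(d+\log p)\log p$, then some DAG of indegree at most $d$, with independent weights uniform on $\mathcal I$, has $\Pr(\widehat G=G)\le1/4$.*

*(ii) If $n\le cp\log p$, then some DAG of indegree at most two, with some fixed weights in $\mathcal I$, has $\Pr(\widehat G=G)\le1/4$.*

*Both statements hold even if the graph is known to be consistent with a given ordering.*

The $\log^2p$ term has a simple source. Among many disjoint fans of length proportional to $\log p$, polynomially many have aligned weights by chance. In each of these, one observation carries information of order at most $1/\log p$ about an extra edge, and all of these edges must be decided correctly.

Let $n_{\rm sign}(p,d)$ be the least $n$ at which some estimator recovers $G$ with probability at least $1/2$ under independent uniform signs. The guarantee must hold for all graphs of indegree at most $d$, and all magnitudes, scales and error laws allowed by Assumptions 1 and 2. Define $n_{\rm worst}(p,d)$ in the same way with arbitrary fixed signs.

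**Corollary 10.** *Fix $K\ge1$, $0<\nu\le\nu_0$ and $0<a<1<b$. Uniformly over $p\ge p_0$ and $2\le d\le p/2$,*

$$n_{\rm sign}(p,d)=\Theta\big((d+\log p)\log p\big).$$

*For each fixed $d\ge2$, $n_{\rm worst}(p,d)=\Theta(p\log p)$. Algorithm 1 attains both rates.*

The upper bounds are Theorem 8 with $\mu=0$ and $\mu\le b^2dp$. The lower bounds follow from Theorem 9, after fixing the least favorable magnitudes in part (i).

Finally, non-Gaussianity is needed even to find which nodes are adjacent at a polylogarithmic sample size.

**Proposition 11.** *Let the errors be Gaussian, and let the standardized weights be independent and uniform on $[-3/2,-1/2]\cup[1/2,3/2]$. There is an absolute $c>0$ such that, if $p\ge3$ and $n\le cp^2$, every estimator recovers the skeleton with probability at most $1/4$ for some DAG of indegree at most two and some scales in $[1/2,2]$.*

The obstruction is the near-cancellation of paths studied by Uhler et al. (2013).

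## 5 Conclusion

Under Assumptions 1 and 2, every DAG of indegree at most $d$ can be learned from $O((d+\log p)\log p)$ samples for almost all sign patterns. For $2\le d\le p/2$, no estimator improves this rate over the class. The rate $d\log(ep/d)$ remains sufficient for the ordering, without eigenvalue or signal conditions.

Several questions remain. The running time is exponential in $d$, and the margin $\tau$ comes from a compactness argument and is not explicit. We do not claim that Theorem 7 is optimal for the ordering alone. The lower bounds use a smooth error law, so particular laws with sharp endpoints may admit faster rates.

# Supplementary

Since Algorithm 1 is scale invariant, we take all $\sigma_j=1$ in Sections 6–11. The vector $\boldsymbol\xi_j\in\mathbb R^n$ holds the sampled errors of node $j$.

## 6 Useful Lemmas

**Lemma 12** (Darmois, 1953; Skitovitch, 1953). *Let $\zeta_1,\dots,\zeta_m$ be independent. If $\sum_iy_i\zeta_i$ and $\sum_iz_i\zeta_i$ are independent, then every $\zeta_i$ with $y_iz_i\ne0$ is Gaussian, possibly degenerate.*

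**Lemma 13.** *Let $M$ have $m$ rows and independent $\kappa$-sub-Gaussian entries. Let $\Pi$ be a fixed orthogonal projection of rank $m'$. Then, for $x\ge0$,*

$$\Pr\{\|M\Pi\|_2^2>18\kappa^2(m+m'+x)\}\le e^{-x}.$$

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb R^m$ and of the range of $\Pi$, of sizes at most $9^m$ and $9^{m'}$. Then $\|M\Pi\|_2\le2\max y^\top Mz$ over pairs of net points, and each $y^\top Mz$ is $\kappa$-sub-Gaussian. The probability is at most $9^{m+m'}\exp\{-\tfrac94(m+m'+x)\}\le e^{-x}$. □

**Lemma 14.** *Suppose that Assumption 1 holds, fix the weights, and let $0<\eta\le1/5$. There is $D=D(K,\eta)$ such that, if $n\ge D\{d\log(ep/d)+\log(1/\delta)\}$, the following event $\mathcal E$ has probability at least $1-\delta$. For all nonzero $v,w$ with $|\mathrm{supp}(v)\cup\mathrm{supp}(w)|\le3d+1$,*

$$\left|\frac{\|\mathbf xv\|}{\sqrt{n\,\mathrm{Var}(v^\top X)}}-1\right|\le\eta,\qquad|\widehat{\mathcal N}(\mathbf xv)-\mathcal N(v^\top X)|\le\eta,$$

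$$|\widehat{\mathcal H}(\mathbf xv,\mathbf xw)-\mathcal H(v^\top X,w^\top X)|\le\eta.$$

*Proof.* Fix $J\subset V$ of size $m=\min\{3d+1,p\}$, and let $W=\Sigma_{J,J}^{-1/2}X_J$. This vector is isotropic. By (2), it is $K$-sub-Gaussian in every unit direction. It suffices to prove the three bounds for the forms $v^\top W$ and $w^\top W$ with unit vectors $v,w$.

Let $0<\varepsilon\le\eta$. For $n\ge D'(m+x)$, with $D'=D'(K,\varepsilon)$, the sample second moment matrix of $W$ is within $\varepsilon$ of the identity in spectral norm, except with probability $2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). This gives the first bound. On this event, the empirical characteristic function $\hat\phi$ of $W$ is 2-Lipschitz, while $\phi=\phi_W$ is 1-Lipschitz.

The ball of radius $1/\varepsilon$ has an $\varepsilon$-net of size at most $(3/\varepsilon^2)^m$. By Hoeffding's inequality, $|\hat\phi-\phi|\le\varepsilon$ on the net, except with probability $4(3/\varepsilon^2)^me^{-n\varepsilon^2/8}$. Then $|\hat\phi-\phi|\le4\varepsilon$ on the ball.

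Normalizing to unit empirical second moment replaces $v,w$ by vectors $\hat v,\hat w$ within $2\varepsilon$ of them. Hence, for all $s,t$,

$$|\hat\phi(s\hat v+t\hat w)-\phi(sv+tw)|\le4\varepsilon(1+|s|+|t|),$$

where the bound is trivial if $|s|+|t|>1/\varepsilon$. Integrating shows that the errors in $\widehat{\mathcal N}$ and $\widehat{\mathcal H}$ are at most an absolute constant times $\varepsilon$. Take $\varepsilon$ to be a small multiple of $\eta$, and apply a union bound over the $\binom pm\le(ep/d)^{4d}$ sets $J$. □

## 7 Proof for Proposition 4

In case (i), the set $S\setminus\{j\}$ is ancestral. Thus $X_{S\setminus\{j\}}$ is a function of $\xi_{S\setminus\{j\}}$, which proves the claim.

For (ii), write $\bar Y=\sum_{h\in S}u_h\xi_h$ with $\|u\|=1$. Each $\xi_h$ has the first two moments of a standard Gaussian and a bounded third absolute moment. Hence $|\phi_{\xi_h}(t)-e^{-t^2/2}|\le D|t|^3$ with $D=D(K)$. Comparing products term by term,

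$$|\phi_{\bar Y}(t)-e^{-t^2/2}|\le D|t|^3\sum_h|u_h|^3\le D|t|^3\max_h|u_h|.$$

Since $\mathcal N(Y)\ge\nu/4$, some $h\in S$ has $|u_h|\ge\kappa$, where $\kappa=\kappa(K,\nu)>0$.

For $i\in S$, the error $\xi_i=X_i-\sum_k\theta_{k,i}X_k$ is a form in at most $d+1$ variables of $S$. Let $w_i$ be its coefficient on $X_j$. Then $|w_i|\in[a,b]$ if $i$ is $j$ or a child of $j$, and $w_i=0$ otherwise.

If $w_h=0$, take $Z=\xi_h$. Otherwise, since $j$ has a child in $S$, there is $h'\in S\setminus\{h\}$ with $w_{h'}\ne0$. In this case take $Z=w_{h'}\xi_h-w_h\xi_{h'}$. In both cases, $Z$ involves at most $2d$ variables, all in $S\setminus\{j\}$, and

$$(\bar Y,\bar Z)=(y_1\zeta_1+y_2\zeta_2+\zeta_3,\ z_1\zeta_1+z_2\zeta_2).\tag{4}$$

Here $\zeta_1=\xi_h$, $\zeta_2$ and $\zeta_3$ are independent and $K$-sub-Gaussian, and the coefficients lie in $[-1,1]$. Moreover, $|y_1|\ge\kappa$ and $|z_1|\ge a/(\sqrt2b)$.

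Let $\tau$ be the infimum of $\mathcal H$ over all unit-variance pairs of the form (4) with these restrictions, $\mathrm{Var}(\zeta_1)=1$ and $\mathcal N(\zeta_1)\ge\nu$. It depends only on $(a,b,K,\nu)$.

Suppose that $\tau=0$. Uniform sub-Gaussianity gives tightness and uniform integrability of squares. Along a subsequence of a minimizing sequence, the coefficients, the three laws and their first two moments therefore converge. By dominated convergence, the limit has $\mathcal H=0$ and $\mathcal N(\zeta_1)\ge\nu$. Its two forms are independent and $y_1z_1\ne0$. Lemma 12 then makes $\zeta_1$ standard Gaussian, a contradiction. □

## 8 Proof for Proposition 5

We condition on the rows outside $J$, a device from random matrix theory (see Rudelson and Vershynin, 2008). Let $\Pi$ be the orthogonal projection onto

$$U=\{u:\ ((I-B)u)_k=0\text{ for all }k\notin J\}.$$

Since $I-B$ is invertible, $\dim U=|J|$. The subspace depends only on the rows of $B$ outside $J$. It is therefore independent of the matrix $M$ formed by the rows of $B-\mathbb EB$ in $J$. The entries of $M$ are independent, and they are $b$-sub-Gaussian by Hoeffding's lemma. Lemma 13 gives $\|M\Pi\|_2^2\le18b^2(2|J|+x)$ with probability at least $1-e^{-x}$.

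If $v$ is supported on $J$, then $u=(I-B)^{-1}v$ lies in $U$, and $v_J=u_J-((\mathbb EB)u)_J-M\Pi u$. Thus

$$\|v\|\le(1+\sqrt\mu+\|M\Pi\|_2)\,\|u\|.$$

The claim follows from (2), the case $J=\emptyset$ being trivial. □

## 9 Proof for Theorem 6

Label the nodes along an ordering, so that $B$ is strictly upper triangular. Let $\mathcal F_k$ be the $\sigma$-field generated by the rows $\theta_k,\dots,\theta_p$, with $\mathcal F_{p+1}$ trivial.

**Reading one coordinate.** For $J\subset\{k+1,\dots,p\}$, let $U_{k,J}$ consist of the vectors $u$ supported on $\{k+1,\dots,p\}$ such that

$$((I-B)u)_i=0\quad\text{for all }i>k\text{ with }i\notin J.$$

This subspace has dimension $|J|$ and is $\mathcal F_{k+1}$-measurable. Let $\Pi_{k,J}$ be the orthogonal projection onto it. With $\mathbf e_k$ the $k$-th coordinate vector, define

$$z_{k,J}=\mathbf e_k-\Pi_{k,J}\theta_k.$$

Suppose that $v=(I-B)u$, and that $v_i=0$ for all $i>k$ outside $J$. By triangularity, the restriction $u_{>k}$ of $u$ to the coordinates after $k$ lies in $U_{k,J}$. Hence $\Pi_{k,J}u=u_{>k}$, and

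$$\langle z_{k,J},u\rangle=u_k-\langle\theta_k,u_{>k}\rangle=v_k.\tag{5}$$

Since $\|\mathbb E\theta_k\|^2\le\mu$,

$$\|z_{k,J}\|^2\le1+2\mu+2\|\Pi_{k,J}(\theta_k-\mathbb E\theta_k)\|^2.$$

Call $(k,J)$ *good* if $\|z_{k,J}\|^2\le DL$. By Lemma 13 with $x=\log p$, we can choose $D=D(b)$ so that, whenever $|J|\le2d$,

$$\Pr\{(k,J)\text{ is not good}\mid\mathcal F_{k+1}\}\le1/p.\tag{6}$$

**The list decoder.** Below, $T$ always denotes a subset of $V\setminus P$ with $|T|\le d$. Put $J_k(T)=(P\cup T)\cap\{k+1,\dots,p\}$. Say that $T$ *fits* $y\in\mathbb R^p$ if

$$k\in T\iff|\langle z_{k,J_k(T)},y\rangle|\ge a/8\tag{7}$$

for every $k\notin P$ such that $(k,J_k(T))$ is good. We claim that, for every fixed $y$,

$$\mathbb E\,\#\{T:\ T\text{ fits }y\}\le e.\tag{8}$$

Let $\mathcal T_k$ be the family of sets $T\subset\{k,\dots,p\}$ that meet this requirement at all nodes from $k$ onwards. Then $\mathcal T_{p+1}=\{\emptyset\}$, and $\mathcal T_k$ is $\mathcal F_k$-measurable. Every member of $\mathcal T_k$ equals $T$ or $T\cup\{k\}$ for some $T\in\mathcal T_{k+1}$. If $k\in P$ or $(k,J_k(T))$ is good, at most one of these two sets belongs to $\mathcal T_k$. Therefore (6) gives

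$$\mathbb E\big[|\mathcal T_k|\mid\mathcal F_{k+1}\big]\le(1+1/p)\,|\mathcal T_{k+1}|.$$

Iterating yields $\mathbb E|\mathcal T_1|\le(1+1/p)^p\le e$, which is (8).

**Change of measure.** Set $D_2=384D/a^2$, and let $g\sim N(0,\Lambda^{-1}I_p)$ be independent of $B$. Fix $B$ and $T$. Take any $v$ allowed in the definition of $\rho_P(T)$, and put $u=(I-B)^{-1}v$. For each good pair,

$$\Pr\nolimits_g\{|\langle z_{k,J},g\rangle|\ge a/8\}\le2\exp\left(-\frac{a^2\Lambda}{128DL}\right)=2p^{-3}\le\frac1{2p}.$$

For $k\notin P$, we have $|v_k|\ge a/4$ if $k\in T$, and $v_k=0$ otherwise. By (5) and a union bound over $k$, the set $T$ fits $u+g$ with probability at least $1/2$.

The likelihood ratio of the law of $u+g$ to that of $g$ has second moment $e^{\Lambda\|u\|^2}$ under the law of $g$. The Cauchy–Schwarz inequality gives

$$\tfrac14\le\Pr\nolimits_g\{T\text{ fits }u+g\}^2\le e^{\Lambda\|u\|^2}\Pr\nolimits_g\{T\text{ fits }g\}.$$

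Taking the infimum over $v$ and using (2), we obtain $e^{-\Lambda\rho_P(T)}\le4\Pr_g\{T\text{ fits }g\}$. Sum over $T$, take the expectation over $B$, and apply (8) conditionally on $g$. □

## 10 Proof for Theorem 7

Choose $\eta$ with $5\sqrt\eta=\min\{\nu,\tau,1\}/4$, and work on the event $\mathcal E$ of Lemma 14. We show that whenever $S$ is ancestral, Step 1 selects a node with no child in $S$. Deleting this node leaves an ancestral set, so the theorem follows by induction.

Let $j\in S$ have no child in $S$. Write $\hat e_{j,\mathrm{Pa}(j)}=\mathbf xv$ and $Y=v^\top X$, with $v$ treated as fixed. Then $Y-\xi_j$ is a form in $X_{\mathrm{Pa}(j)}$, so $\mathbb EY\xi_j=1$. Since least squares minimizes the residual norm,

$$(1-\eta)\sqrt{\mathrm{Var}(Y)}\le\|\mathbf xv\|/\sqrt n\le\|\boldsymbol\xi_j\|/\sqrt n\le1+\eta.$$

Hence $\mathbb E\bar Y\xi_j\ge1-2\eta$, and $\|\bar Y-\xi_j\|_{L^2}\le2\sqrt\eta$. By (1) and Proposition 4(i),

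$$\widehat{\mathcal N}(\hat e_{j,\mathrm{Pa}(j)})\ge\nu-3\sqrt\eta\ge\nu/2,\qquad\widehat{\mathcal S}(j,\mathrm{Pa}(j))\le5\sqrt\eta\le\tau/4.$$

Now let $j$ have a child in $S$, and let $(j,C)$ be any pair considered in Step 1. The population form corresponding to $\hat e_{j,C}$ has $\mathcal N\ge\nu/2-\eta\ge\nu/4$. Proposition 4(ii) gives $\widehat{\mathcal S}(j,C)\ge\tau-\eta\ge3\tau/4$. Thus this pair is not selected. □

**Computational complexity.** For each support of $w$, the maximum in the score may be restricted to a $(\tau/8)$-net of the unit sphere in the corresponding column span. By (1) and the symmetry of $\mathcal H$, this lowers the score by at most $\tau/4$, so the proof still applies. The nets have size $e^{O(d)}$, and each statistic is a sum of $O(n^2)$ Gaussian kernel terms after regrouping. For fixed $(a,b,K,\nu)$, Algorithm 1 therefore takes $p^{O(d)}n^2$ operations.

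## 11 Proof for Theorem 8

Put $s=r+4$ and $\rho_j=\rho_{\mathrm{Pa}(j)}$. For a node $j$, the set $T$ ranges over subsets of $V\setminus\mathrm{Pa}(j)$ with $|T|\le d$.

**Typical weights.** Apply Proposition 5 with $J=\mathrm{Pa}(j)\cup T$ and $x=(|T|+s)\log p$. The failure probabilities sum to at most $p^{1-s}\sum_t\binom ptp^{-t}\le ep^{1-s}$. Outside this event, with $D=sD_1$,

$$\|v\|^2\le D(L+|T|\log p)\,\mathrm{Var}(v^\top X)\tag{9}$$

for all $j$, all $T$, and all $v$ supported on $\mathrm{Pa}(j)\cup T$. By Theorem 6 and Markov's inequality, except with probability $p^{1-s}$,

$$\sum_j\sum_Te^{-\Lambda\rho_j(T)}\le4ep^s.\tag{10}$$

Fix weights satisfying (9) and (10). If $t=|T|\ge1$, then $L\ge t+\log p$ and $3t\log p\ge t+\log p$. Thus (9) yields

$$L\log p\cdot\rho_j(T)\ge\frac{a^2}{16D}\cdot\frac{L\,t\log p}{L+t\log p}\ge\frac{a^2}{32D}\min\{L,t\log p\}\ge\frac{a^2}{96D}(t+\log p).\tag{11}$$

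**Ordering and scales.** Take $\eta$ as in Section 10. For large $D_4$, the event $\mathcal E$ fails with probability at most $p^{1-s}$. On $\mathcal E$, Step 1 returns an ordering. Hence $\mathrm{Pa}(j)\in\mathcal C_j$, and every member of $\mathcal C_j$ is contained in $\mathrm{Nd}(j)$.

Subtracting a form in $X_{\mathrm{Nd}(j)}$ from $X_j$ leaves variance at least one, and the true parents attain this value. So $|\hat\sigma_j-1|\le\eta$, and all ratios $\hat\sigma_k/\hat\sigma_j$ lie in $[2/3,3/2]$. Consequently, the coefficients of an admissible set have magnitude at least $a/4$. Conversely, a set is admissible if all its coefficients have magnitude at least $3a/4$.

**Two noise events.** Fix $j$ and put $P=\mathrm{Pa}(j)$. Let $\mathcal E_j\supset\mathcal E$ be the event that

$$\|\mathbf xv\|^2\ge\tfrac n2\mathrm{Var}(v^\top X)\tag{12}$$

for all $v$ supported on at most $2d$ nodes of $\mathrm{Nd}(j)$. This event is determined by $\mathbf x_{\mathrm{Nd}(j)}$, which is independent of $\boldsymbol\xi_j$. Condition on these columns, and suppose that $\mathcal E_j$ holds.

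For $k\in P$, the error $\hat\beta^{\,j,P}_k-\theta_{k,j}$ is a linear form in $\boldsymbol\xi_j$. Its coefficient vector has squared norm $[(\mathbf x_P^\top\mathbf x_P)^{-1}]_{kk}\le2DL/n$, by (9) and (12). Hence the inequality

$$|\hat\beta^{\,j,P}_k-\theta_{k,j}|\le a/4\tag{13}$$

fails with probability at most $2\exp\{-a^2n/(64K^2DL)\}$. This is at most $p^{-s-1}$ for large $D_4$.

For nonempty $T\subset\mathrm{Nd}(j)\setminus P$, let $Q_T$ project onto the orthogonal complement of $\mathrm{span}(\mathbf x_P)$ in $\mathrm{span}(\mathbf x_{P\cup T})$. Its rank is $|T|$. Put $x=\Lambda\rho_j(T)+2s\log p+\log(4e)$. By (11), $18K^2(1+|T|+x)<n\rho_j(T)/8$ for large $D_4$. By Lemma 13, the inequality

$$\|Q_T\boldsymbol\xi_j\|^2<n\rho_j(T)/8\tag{14}$$

fails with probability at most $e^{-x}$. By (10), these probabilities sum to at most $p^{-s}$ over all $j$ and $T$.

Altogether, (9), (10), $\mathcal E$ and all instances of (13) and (14) hold with probability at least $1-7p^{1-s}\ge1-p^{-r}$.

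**Parent recovery.** Assume all of these events. By (13), $P$ is admissible. Suppose that an admissible $C\ne P$ has $\|\hat e_{j,C}\|\le\|\hat e_{j,P}\|$. Put $T=C\setminus P$ and $v=\hat\beta^{\,j,C}-\hat\beta^{\,j,P}$, and let $Q_\emptyset=0$.

We have $\hat e_{j,C}=\hat e_{j,P}-\mathbf xv$. Also, $\hat e_{j,P}$ is the component of $\boldsymbol\xi_j$ orthogonal to $\mathrm{span}(\mathbf x_P)$, and $\mathbf xv\in\mathrm{span}(\mathbf x_{P\cup T})$. Therefore

$$\|\mathbf xv\|^2\le2\langle\hat e_{j,P},\mathbf xv\rangle=2\langle Q_T\boldsymbol\xi_j,\mathbf xv\rangle,\qquad\text{so}\qquad\|\mathbf xv\|\le2\|Q_T\boldsymbol\xi_j\|.$$

If $T=\emptyset$, then $v=0$ by (12). This is impossible, because $v_k=-\hat\beta^{\,j,P}_k\ne0$ for $k\in P\setminus C$. If $T\ne\emptyset$, then $|v_k|\ge a/4$ on $T$, and (12) gives $\|\mathbf xv\|^2\ge n\rho_j(T)/2$. This contradicts (14). Hence $\widehat{\mathrm{Pa}}(j)=\mathrm{Pa}(j)$ for every $j$. □

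## 12 Proof for Lower Bounds of Sample Complexity

For densities $f$ and $f'$, write $\omega(f,f')=\int\min\{f,f'\}$. We use three standard facts.

1. The bound $\omega(f,f')\ge\frac12e^{-\mathrm{KL}(f\|f')}$ holds (Tsybakov, 2009, Lemma 2.6).
2. If $f\ge\int f_z\,\pi(dz)$ and $f'\ge\int f'_z\,\pi(dz)$ for a measure $\pi$, then $\omega(f,f')\ge\int\omega(f_z,f'_z)\,\pi(dz)$.
3. For independent binary tests with uniform priors and overlaps $\omega_j$, the largest probability of deciding all of them correctly is $\prod_j(1-\omega_j/2)$.

In each proof we bound the success probability averaged over a random model. Some fixed choice then satisfies the same bound.

### 12.1 Proof for Theorem 9

**A common reduction.** Split the nodes into a fixed *base* graph and a set of childless *targets*. Each target $j$ is assigned a set $Q$ of base nodes and another base node $k$. An independent fair coin decides whether $\mathrm{Pa}(j)=Q$ or $\mathrm{Pa}(j)=Q\cup\{k\}$. The weights into targets are independent and uniform on $\mathcal I$. All these graphs share an ordering.

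Reveal the base weights to the estimator, and condition on them and on the base columns of $\mathbf x$. The targets then pose independent binary tests. Call a target *hard* if some $w\in\mathbb R^Q$ satisfies

$$\|w\|_\infty\le\frac{b-a}{2b},\qquad\|w\|_1\le\frac1a,\qquad\|\mathbf x_k-\mathbf x_Qw\|^2\le\frac{\log p}{4b^2}.\tag{15}$$

For a hard target, let $f_{\vartheta,t}$ be the density of $\mathbf x_Q\vartheta+t\mathbf x_k+\boldsymbol\xi_j$. Let $\pi$ be the uniform law of $(\vartheta,t)$ on $\mathcal I^Q\times\mathcal I$, and let $A=\{(\vartheta,t):\vartheta+tw\in\mathcal I^Q\}$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,

$$\pi(A)\ge\prod_{i\in Q}\left(1-\frac{b|w_i|}{b-a}\right)\ge\exp\left(-\frac{2b}{a(b-a)}\right)=:c_1.$$

With the edge $k\to j$, the density of $\mathbf x_j$ is at least $\int_Af_{\vartheta,t}\,d\pi$. Without it, translation invariance of Lebesgue measure shows that the density is at least $\int_Af_{\vartheta+tw,0}\,d\pi$.

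The law $F$ is a convolution with $N(0,1/2)$. By data processing, two of its translates at distance $h$ have divergence at most $h^2$. Thus (15) gives $\mathrm{KL}(f_{\vartheta,t}\|f_{\vartheta+tw,0})\le\frac14\log p$. By facts 1 and 2, a hard target has overlap at least $\frac12c_1p^{-1/4}$.

Suppose that at least $\sqrt p$ targets are hard with probability at least $0.8$. By fact 3, the success probability is at most $0.2+\exp(-c_1p^{1/4}/4)$, which is at most $1/4$ for large $p$. It remains to construct such bases. In each construction, $w$ depends only on the base weights. Given these weights, Markov's inequality gives the last condition of (15) with probability at least $0.9$, provided that

$$n\,\mathrm{Var}(X_k-w^\top X_Q)\le\frac{\log p}{40b^2}.\tag{16}$$

**Part (i) for $d\ge\log p$.** Let the base be a source $k$ with a set $Q$ of $d-1$ children, and let $\alpha\in\mathcal I^Q$ be their uniformly drawn weights. All other $p-d\ge p/2$ nodes are targets with this $Q$ and $k$. Take $w=\alpha/\|\alpha\|^2$. Then

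$$\|w\|_1\le\frac1a,\qquad\|w\|_\infty\le\frac b{a^2(d-1)},\qquad\mathrm{Var}(X_k-w^\top X_Q)=\frac1{\|\alpha\|^2}\le\frac1{a^2(d-1)}.$$

The norm conditions in (15) hold for large $p$. Since $n\le2cd\log p$, condition (16) holds for small $c$. Hence all targets are hard with probability at least $0.9$.

**Part (i) for $2\le d<\log p$.** In the fan (3),

$$Y_m=hX_k+\sum_{i=1}^mu_i\xi_i,\qquad u_i=\gamma_{i+1}\cdots\gamma_m,\qquad h=\sum_{i=1}^mu_i\alpha_i.$$

Put $q=\min\{b,1/a\}>1$. Call the fan *aligned* if all $\alpha_i>0$ and all $u_i\in[1/q,q]$. In an aligned fan, $h\ge am/q$. Let $Q$ consist of the last node of the path, and take $w=1/h$. Then

$$|w|\le\frac q{am},\qquad\mathrm{Var}(X_k-wY_m)\le\frac{q^4}{a^2m}.\tag{17}$$

To bound the probability of alignment under uniform weights, reveal $\gamma_m,\gamma_{m-1},\dots,\gamma_2$ in turn, starting from $u_m=1$. If $u_i\in[1/q,1]$, then any $\gamma_i\in[1,q]$ keeps $u_{i-1}=\gamma_iu_i$ in $[1/q,q]$. If $u_i\in(1,q]$, then any $\gamma_i\in[1/q,1]$ does so. Both intervals lie in $[a,b]$. Thus the fan is aligned with probability at least $c_2^m$, where $c_2=(1-1/q)/(4(b-a))\in(0,1)$.

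Take $m=\lfloor\log p/(4\log(1/c_2))\rfloor$. Use $\lfloor p/(m+2)\rfloor$ disjoint fans, each with its own target, and leave any other nodes isolated. Since $n\le2c\log^2p$, the bounds (17) give (16) and the norm conditions of (15) in every aligned fan, for small $c$ and large $p$.

The targets are therefore hard independently, each with probability at least $0.9p^{-1/4}$. The expected number of hard targets is at least of order $p^{3/4}/\log p$. By Chebyshev's inequality, their number exceeds $\sqrt p$ with probability tending to one.

**Part (ii).** Use a single fan with $m=\lfloor p/2\rfloor-1$ and all weights equal to one. It is aligned. Attach all remaining nodes, at least $p/2$ of them, as targets. If $n\le cp\log p$, then (17) gives (16) and the norm conditions, for small $c$ and large $p$. All targets are then hard with probability at least $0.9$. Fixing the least favorable coins and target weights completes the proof. □

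### 12.2 Proof for Proposition 11

Form $\lfloor p/3\rfloor$ disjoint triples. Independently for each triple, a fair coin selects either the triangle $1\to2\to3$, $1\to3$, or the collider $1\to2\leftarrow3$. Their skeletons differ. Draw the scales independently and uniformly from $[1/2,2]$.

Consider the triangle with unit scales and $(\theta_{1,2},\theta_{2,3},\theta_{1,3})=(1,1,-1)$. Consider also the collider with scales $(1,1/\sqrt2,\sqrt2)$ and $(\theta_{1,2},\theta_{3,2})=(\sqrt2,1)$. Both parameter points are interior to the supports of their priors, and both have covariance

$$\Sigma_0=\begin{pmatrix}1&1&0\\1&2&1\\0&1&2\end{pmatrix}.$$

In each model, the covariance is a smooth function of the parameters, and the regression formulas give a smooth inverse. Under the triangle, $\Sigma$ thus has a density bounded below near $\Sigma_0$ in the space of symmetric matrices. Under the collider, it has a density bounded below near $\Sigma_0$ in the hyperplane $\{\Sigma_{13}=0\}$.

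Let $\mathcal B$ be a small ball around $\Sigma_0$ in this hyperplane, let $H=\mathbf e_1\mathbf e_3^\top+\mathbf e_3\mathbf e_1^\top$, and let $f_\Sigma$ be the density of $n$ samples from $N(0,\Sigma)$. For small absolute constants $c_3,c_4>0$, the two marginal densities of the data are at least

$$c_3\int_{\mathcal B}\int_0^{c_4/\sqrt n}f_{\Sigma+tH}\,dt\,d\Sigma\qquad\text{and}\qquad c_3\int_{\mathcal B}\int_0^{c_4/\sqrt n}f_\Sigma\,dt\,d\Sigma,$$

respectively. On the domain of integration, $\mathrm{KL}(f_{\Sigma+tH}\|f_\Sigma)=O(nt^2)=O(1)$. By facts 1 and 2, each triple has overlap at least $c_5/\sqrt n$ for an absolute $c_5>0$. By fact 3, the skeleton is recovered with probability at most

$$\exp\left(-\frac{c_5\lfloor p/3\rfloor}{2\sqrt n}\right).$$

This is at most $1/4$ when $n\le cp^2$ and $c$ is small. □
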